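\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal M}

\title[Gap-independent Riemannian multilevel optimization]{Gap-Independent Riemannian Multilevel Optimization with Application to Gross--Pitaevskii Ground States in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Known convergence rates of gradient and multigrid methods for Gross--Pitaevskii ground states depend on a spectral gap, which can be exponentially small in the size of the domain. We remove this dependence with a two-level Riemannian method that restricts densities instead of wave functions and prolongates by the Fisher--Rao adjoint. Let $H$ be the coarse mesh width and let $\Lambda$ bound the potential and the mean interaction. If $H\sqrt\Lambda$ is small, every cycle, starting from the constant function, reduces an upper bound for the energy error by the factor $CH\sqrt\Lambda$. The constants depend only on the space dimension. Consequently, on a periodic grid with $N$ points and polylogarithmically many points per wavelength, energy accuracy $\varepsilon\Lambda$ costs $O(N(\log(1/\varepsilon)+\log\log N))$ operations. A nearly linear bound holds for arbitrary potentials and all discretizations with a maximum principle. With the usual linear prolongation, halving the error can take exponentially many steps, whatever coarse model is used.
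\end{abstract}

\maketitle

\section{Introduction}

We study the discrete Gross--Pitaevskii problem
\begin{equation}\label{eq:GP}
\min_{\|\phi\|=1}\ \|\nabla\phi\|^2+\ip{V}{\phi^2}+\frac\kappa2\|\phi^2\|^2
\end{equation}
with a potential $V\ge0$ and an interaction strength $\kappa\ge0$. Unless stated otherwise, it is posed on a periodic grid with $N$ points, mesh width $h$ and side length $\ell$ in dimension $d$. Its minimizer describes a Bose--Einstein condensate. For $\kappa=0$ it is the ground state of a Schr\"odinger operator.

Two scales make \eqref{eq:GP} difficult. The first is the shortest physical length $\Lambda^{-1/2}$, which we call the wavelength, where
\[
\Lambda=\|V\|_\infty+\kappa\ell^{-d}+\ell^{-2}.
\]
The second is the gap $\gamma$ between the two lowest eigenvalues of the Hamiltonian at the ground state. For multiple wells, optical lattices and disordered potentials, $\gamma/\Lambda$ is small, and it can be exponentially small in $\ell$. The slow error components then move mass between weakly coupled regions.

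It is natural to ask a coarse grid to resolve the wavelength. Asking its discretization error to lie below the gap can mean that no coarsening is possible at all. We show that the first requirement suffices, provided that the transfer between levels respects the geometry of probability densities.

\subsection{Related work}

Elshiaty, Petra, P\"uschel, Stykel and Vanmaele \cite{EPPSV} extend Nash's coarse model \cite{Nash} to Riemannian manifolds. They prove that the gradients tend to zero and leave convergence rates open, suggesting that the single-level rate may be inherited. In their experiments, Fisher--Rao weighting of the prolongation, which goes back to \cite{MPZ}, is decisive for image segmentation. The transfer operators they test for the Gross--Pitaevskii problem all behave alike. Our starting point is that the positive part of their Gross--Pitaevskii manifold is itself a Fisher--Rao manifold. The rates in \cite{EP,PRS} for related multilevel schemes match those of the underlying single-level methods.

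For the Gross--Pitaevskii problem, global convergence is known for Sobolev gradient and splitting methods \cite{HP,CLLZ,LZZ}. The linear rates are local and depend on the problem; see \cite{Hen} for the role of the gap. Two-grid and multigrid results \cite{HMP,CCHM,XXXY} require a coarse mesh that is fine enough in terms of the stability constant of the ground state. For $\kappa=0$, Ahmadinejad, Jambulapati, Saberi and Sidford \cite{AJSS} compute Perron eigenvalues in nearly linear time without a gap assumption. Theorem~\ref{thm:general} extends this to the nonlinear problem, and Theorem~\ref{thm:linear} removes the polylogarithmic overhead on resolved grids. To our knowledge the latter is new also for $\kappa=0$.

Several ingredients are classical. Multiplicative coarse corrections appear in aggregation methods for Markov chains \cite{KMS}, whose local rate is analyzed in \cite{EV}, and in the exact interpolation scheme for eigenvectors \cite{KGB}. We use convexity of the energy in the density \cite{LSY}, the three-point identity for Bregman divergences \cite{CT}, and Hackbusch's splitting into a smoothing and an approximation property \cite{Hack}. Monotone Newton iterations at fixed chemical potential, and their combination with bisection, were studied in \cite{CKMS,HY}.

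\subsection{Contribution and organization}

Our results are the following.
\begin{enumerate}
\item \textit{Gap-independent contraction.} A two-level method built on the coarse model of \cite{EPPSV} contracts by the factor $CH\sqrt\Lambda$ per cycle, with $C=C(d)$. It needs neither regularity of $V$ nor an initial guess close to the solution; see Theorem~\ref{thm:main}.
\item \textit{Nearly linear complexity in general.} Every discretization with nonpositive off-diagonal entries can be solved in nearly linear time; see Theorem~\ref{thm:general}. This provides the coarse solver.
\item \textit{Linear complexity on resolved grids.} Together, the two methods need $O(N)$ operations per digit, with a constant depending only on $d$; see Theorem~\ref{thm:linear}.
\item \textit{Failure of linear prolongation.} With the transfer operators used for this problem in \cite{EPPSV}, halving the error can take $\gamma^{-1/2}$ steps, up to a constant; see Proposition~\ref{prop:lower}.
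\end{enumerate}
The main device is the error measure. The energy error hardly sees a well in which the iterate has little mass, even if the ground state lives there. We therefore also control the logarithmic gradient of the error, weighted by the exact density. This measure requires Poincar\'e inequalities only on the scale $H$, so the gap never enters.

Section~\ref{sec:prelim} collects the convexity and regularity tools. Sections~\ref{sec:model} and~\ref{sec:transfer} treat the coarse model and the transfer operators. Section~\ref{sec:method} contains the algorithm and its analysis, Section~\ref{sec:appl} the complexity bounds, and Section~\ref{sec:concl} some open questions.

\section{Preliminaries}\label{sec:prelim}

Let $H/h$ and $\ell/H$ be integers. For $\eta\in\{h,H\}$, put $\Omega_\eta=(\eta\mathbb Z/\ell\mathbb Z)^d$ and $\ip uv=\eta^d\sum_xu(x)v(x)$. For a weight $\omega>0$, let $\|u\|_\omega^2=\ip\omega{|u|^2}$. We write $\partial_j$ for the forward difference quotients, $\nabla=(\partial_j)_j$, and $L=\sum_j\partial_j^*\partial_j$. The \emph{slope} of $u>0$ is
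\[
\slope(u)=\max_j\|\partial_j\log u\|_\infty .
\]
The constants $C$, and those implicit in $\lesssim$, $\approx$ and $O(\cdot)$, depend only on $d$.

Up to Theorem~\ref{thm:main}, we use units of length in which
\begin{equation}\label{eq:units}
h\le H\le c,\qquad \Lambda\le c .
\end{equation}
The small constant $c=c(d)$ is chosen last.

\subsection{Densities and retraction convexity}

Let $\M_\eta=\{\rho>0:\ip\rho1=1\}$ carry the Fisher--Rao metric $\ip u{v/\rho}$. Under $\rho=\phi^2$, this is four times the $L^2$-metric on the positive part of the unit sphere. We use the retraction $u\mapsto\rho+u$, defined for $u>-\rho$, with lifting map $\rho'\mapsto\rho'-\rho$. The energy and its derivative are
\[
f(\rho)=\|\nabla\phi\|^2+\ip V\rho+\frac\kappa2\|\rho\|^2,\qquad
g(\rho)=\frac{L\phi}\phi+V+\kappa\rho .
\]
The Bregman divergence $D(\rho',\rho)=f(\rho')-f(\rho)-\ip{g(\rho)}{\rho'-\rho}$ does not depend on $V$. We use the same symbol on both grids.

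\begin{prop}[Bregman divergence]
Let $\rho=\phi^2$ and $\rho'=\phi'^2$ lie in $\M_\eta$. Then $D(\rho',\rho)\ge0$, with equality only if $\rho'=\rho$. If both densities have slope $O(1)$, then
\begin{equation}\label{eq:D}
D(\rho',\rho)=\frac{1+O(\eta)}4\,\Big\|\nabla\log\frac{\rho'}\rho\Big\|_{\rho'}^2+\frac\kappa2\|\rho'-\rho\|^2 .
\end{equation}
\end{prop}
\begin{proof}
Put $t=\log(\phi'/\phi)$. Summing over the edges $\{x,x'\}$, we find that the kinetic part of $D$ equals
\[
\ip{\phi'}{L\phi'}-\ip{L\phi/\phi}{\rho'}
=\eta^{d-2}\sum_{\{x,x'\}}4\phi'(x)\phi'(x')\sinh^2\frac{t(x')-t(x)}2 .
\]
Both claims follow.
\end{proof}

Problem \eqref{eq:GP} has a minimizer $\phi_*\ge0$. By the Euler--Lagrange equation, a zero of $\phi_*$ would spread to all its neighbors. Hence $\rho_*=\phi_*^2\in\M_h$, and $g(\rho_*)=\lambda_*$ is constant. In particular, $f(\rho)-f(\rho_*)=D(\rho,\rho_*)$. Our error measure is
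\begin{equation}\label{eq:J}
J(\rho)=D(\rho,\rho_*)+D(\rho_*,\rho)=\ip{g(\rho)}{\rho-\rho_*}\ \ge\ f(\rho)-f(\rho_*).
\end{equation}

\subsection{Regularity estimates}

Let $S_t=e^{-tL}$. We shall repeatedly use
\begin{equation}\label{eq:duh}
u=S_Tu+\int_0^TS_tLu\,dt .
\end{equation}

\begin{prop}[Heat kernel bounds]
For all $v$ on $\Omega_\eta$ and all $t>0$,
\begin{equation}\label{eq:heat1}
|\partial_jS_tv(x)|\lesssim(t+\eta^2)^{-1/2}\big(S_{2t}|v|(x)+S_{2t}|v|(x+\eta e_j)\big).
\end{equation}
If $\slope(u)\le M\lesssim1/\eta$ and $|v|\le u$, then for any product $\partial^k$ of $k\le2$ operators $\partial_j$ or $\partial_j^*$,
\begin{equation}\label{eq:heat2}
|\partial^kS_tv|\lesssim(t+\eta^2)^{-k/2}e^{CM^2t}u,\qquad S_tu\ge e^{-CM\sqrt t}u .
\end{equation}
\end{prop}
\begin{proof}
Scale to $\eta=1$ and extend periodically to $\mathbb Z^d$. The kernel of $S_t$ is a product of factors $p_t(n)=e^{-2t}\mathrm I_{|n|}(2t)$, where the modified Bessel functions $\mathrm I_n$ decrease in $n\ge0$. We have $x\mathrm I_n'=n\mathrm I_n+x\mathrm I_{n+1}$ and, by \cite{Amos},
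\[
\frac{\mathrm I_{n+1}(x)}{\mathrm I_n(x)}\ge\frac x{n+1+\sqrt{x^2+(n+1)^2}} .
\]
Hence $t\,\frac{d}{dt}\log p_t(n)\ge\sqrt{4t^2+n^2}-2t-1$. Integration gives $p_t\le2p_{2t}$ for all $t$, and $p_t(n)\le2^{2-|n|/(9\sqrt t)}p_{2t}(n)$ for $t\ge1$. The first bound proves \eqref{eq:heat1} for $t\le1$. For $t\ge1$ and $n\ge0$, the Bessel recurrence gives
\[
0\le p_t(n)-p_t(n+1)\le p_t(n)-p_t(n+2)=\frac{n+1}t\,p_t(n+1)\lesssim t^{-1/2}p_{2t}(n+1),
\]
which completes the proof of \eqref{eq:heat1}.

The random walk $X_t$ generated by $-L$ satisfies $\mathbb E\,e^{M|X_t|_1}\le2^de^{2dt(\cosh M-1)}$ and $\mathbb E|X_t|_1\le d\sqrt{2t}$. This gives the case $k=0$ and, by Jensen's inequality, the lower bound. The cases $k=1,2$ follow from \eqref{eq:heat1} and $S_t=S_{t/2}^2$.
\end{proof}

Suppose that $\slope(u)\lesssim1$ and $|v|+|Lv|\lesssim u$ on $\Omega_h$. Apply \eqref{eq:duh} to $v$ with $T=1$. Since $\int_0^1\min(t^{-1/2},H/t)\,dt\lesssim H^{2/3}$, we obtain
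\begin{equation}\label{eq:holder}
|\nabla v|\lesssim u,\qquad|\nabla v(x)-\nabla v(x')|\lesssim H^{2/3}u(x)\quad\text{for }|x-x'|\lesssim H .
\end{equation}

The next definition specifies how accurately coarse problems have to be solved. It does not require exponentially small tails to be resolved.

\begin{defn}
A density $u^2\in\M_\eta$, $u>0$, is a \emph{$\delta$-solution} for the potential $W$ if, for some $\mu\in\mathbb R$, the residual $s=Lu+(W+\kappa u^2-\mu)u$ satisfies
\[
0\le\max s\le2\min s,\qquad\ip su\le\delta .
\]
\end{defn}

The exact ground state is a $0$-solution.

\begin{prop}[Harnack inequality]\label{prop:harnack}
There is $c_0=c_0(d)>0$ with the following property. Let $\eta,\ \delta,\ \kappa\ell^{-d}\le c_0$, and let $W=W_0+\sum_j\partial_j^*b_j$ with $|W_0|\le c_0$ and $|b_j|\le\sqrt\eta$. Then every $\delta$-solution $u^2$ satisfies $\slope(u)\le\frac12$ and $\kappa u^2\le\frac12$.
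\end{prop}
\begin{proof}
Put $\beta=\sqrt\eta$. The mean of $Lu/u$ is nonpositive, so dividing the equation by $u$ and averaging gives $\mu\le2c_0$. Testing it with $u$ gives $\mu\ge\|\nabla u\|^2-2\beta\sqrt d\,\|\nabla u\|-2c_0$. Thus $|\mu|\lesssim c_0$ and $|W-\mu|\lesssim\eta^{-1/2}$.

Let $x_-$ and $x_+$ be a minimum and a maximum point of $u$, so that $\kappa u(x_-)^2\le c_0$. The equation at $x_-$ shows that $s/u\lesssim\eta^{-1/2}$ everywhere. The equation at $x_+$ shows the same for $\kappa u^2$. Hence $\eta^2|Lu|\le u$, and neighboring values of $u$ differ by a factor of at most $2d+1$. Therefore $M=\max(\slope(u),\frac12)\lesssim1/\eta$, and \eqref{eq:heat2} applies to $u$ and $u^3$.

By the discrete product rule,
\[
(\mu-W)u=v_0+\sum_j\partial_j^*v_j,\qquad|v_0|\lesssim\epsilon u,\quad|v_j|\le\beta u,\quad\epsilon=c_0+\beta M .
\]
For $T=M^{-2}$, this term contributes $O(T\epsilon u)$ to the integral in \eqref{eq:duh}. That integral is nonpositive at $x_-$, where $S_t(\kappa u^3)\lesssim c_0u$. Hence $s\lesssim\epsilon u(x_-)$. It is nonnegative at $x_+$, where $S_t(\kappa u^3)\gtrsim\kappa u^3$. Hence $\kappa u^2\lesssim\epsilon$. Absorbing $s-\kappa u^3$ into $v_0$, we have $Lu=v_0+\sum_j\partial_j^*v_j$ with bounds of the same form.

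Now take $T=\Theta M^{-2}$ with $\Theta\ge1$. By \eqref{eq:duh} and \eqref{eq:heat2},
\[
S_{2T}u\le(1+C_\Theta\epsilon M^{-2})u\le2u
\]
if $c_0$ is small in terms of $\Theta$. Estimating $\partial_jS_Tu$ by \eqref{eq:heat1} and the integral by \eqref{eq:heat2}, we get
\[
\slope(u)\le C\Theta^{-1/2}M+C_\Theta\big(\epsilon/M+\beta\log(1+4\Theta/\eta^2)\big),
\]
where $C$ does not depend on $\Theta$. Choose first $\Theta$ large and then $c_0$ small. The right-hand side is then at most $M/2$. So $M=\frac12$, and $\kappa u^2\le C\epsilon\le\frac12$.
\end{proof}

In particular, $\slope(\phi_*)\le\frac12$ and $\kappa\rho_*\le\frac12$. Now let $\rho=\phi^2\in\M_h$ satisfy $\slope(\phi)\lesssim1$ and $\kappa\rho\lesssim1$, and put $e=\log(\phi/\phi_*)$ and $\omega=\rho+\rho_*$. With $\chi(t)=\exp(t)-1-t$, we have
\[
\frac{L\phi}\phi(x)=L\log\phi(x)-h^{-2}\sum_{x'\sim x}\chi\big(\log\phi(x')-\log\phi(x)\big).
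\]
Subtract the same identity for $\phi_*$. Since $|\chi'(t)|\lesssim h$ for $|t|\lesssim h$ and $\kappa\omega\lesssim1$, formula \eqref{eq:D} gives
\begin{equation}\label{eq:res}
g(\rho)-\lambda_*=Le+F,\qquad\|F\|_\omega^2\lesssim J(\rho)\approx\|\nabla e\|_\omega^2+\kappa\|\rho-\rho_*\|^2 .
\end{equation}

\section{Riemannian coarse model}\label{sec:model}

Let $I$ be multilinear interpolation from $\Omega_H$ to $\Omega_h$, and let $R=I^*$ be full weighting. As point restriction we take $y=R\rho$, which preserves positivity and mass. Its differential is $R$, whose adjoint in the Fisher--Rao metrics is
\[
P_y^\rho u=\rho\,I(u/y).
\]
This is the restriction-based geometric construction (Version~I) of \cite{EPPSV}, applied to densities.

The coarse objective is the energy on $\Omega_H$ with potential $RV$, multiplied by
\[
a=1+C_aH .
\]
The constant $C_a$ is fixed in Proposition~\ref{prop:compare}. Up to an additive constant, the first-order coherent coarse model of \cite{EPPSV} is then
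\begin{equation}\label{eq:q}
q(z)=aD(z,y)+\ip{R(\rho g)/y}{z-y},\qquad g=g(\rho),\quad z\in\M_H .
\end{equation}
A unit step along the prolongated correction gives
\begin{equation}\label{eq:update}
\rho_+=\rho+P_y^\rho(z-y)=\rho\,I(z/y).
\end{equation}
This is again a density, because $\ip{\rho_+}1=\ip y{z/y}=1$.

\begin{prop}[Structure of the coarse model]
Up to a constant, $q/a$ is the Gross--Pitaevskii energy on $\Omega_H$ with interaction strength $\kappa$ and potential
\begin{equation}\label{eq:W}
W=\frac{R(\rho g)}{ay}-\frac{L\sqrt y}{\sqrt y}-\kappa y .
\end{equation}
Every $\delta$-solution $z$ for $W$ satisfies
\begin{equation}\label{eq:three}
q(z)+aD(z',z)\le q(z')+a\delta\qquad\text{for all }z'\in\M_H .
\end{equation}
\end{prop}
\begin{proof}
The first claim follows by expanding $D(z,y)$. For $z=u^2$, the derivative of $q$ at $z$ is $a(\mu+s/u)$. Hence $q(z')-q(z)-aD(z',z)=a\ip{s/u}{z'-z}\ge-a\ip su$.
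\end{proof}

\section{Properties of the transfer operators}\label{sec:transfer}

We call $\rho=\phi^2\in\M_h$ \emph{smooth} if
\[
\slope(\phi)\lesssim1,\qquad\kappa\rho\lesssim1,\qquad|L\phi|\lesssim\phi .
\]
The constants are those obtained in Proposition~\ref{prop:smooth}, whose proof does not use this section.

Differences commute with the grid transfers in the form
\begin{equation}\label{eq:commute}
\partial_jI=I_j\partial_j,\qquad\partial_jR=R_j\partial_j .
\end{equation}
Here $I_j$ is piecewise constant in direction $j$ and piecewise linear in the others. The operator $R_j$ is $R$ composed with the mean over $H/h$ consecutive points in direction $j$. Each $T\in\{I,R,I_j,R_j\}$, as well as its adjoint, forms convex combinations of values at distance $O(H)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|Tv\|_{\omega'}\le(1+CH)\|v\|_\omega
\end{equation}
whenever $\omega'(x')/\omega(x)=1+O(H)$ for $|x-x'|\lesssim H$.

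Next, let $T$ act on $\Omega_h$ and form convex combinations of values at distance $O(H)$ with weights $O((h/H)^d)$. The Poincar\'e inequality on cubes of side $O(H)$ gives
\begin{equation}\label{eq:poincare}
\|Tv-v\|_\omega\lesssim H\|\nabla v\|_\omega\qquad\text{if }\slope(\omega)\lesssim1 .
\end{equation}
We write $\mathcal A$ for the mean over a sufficiently large cube of side $O(H)$.

\begin{prop}[Logarithmic gradients]
Let $p$ on $\Omega_H$ and $\rho,w$ on $\Omega_h$ be positive with slope $O(1)$, and put $\bar w=R(\rho w)/R\rho$. Then
\begin{align}
\partial_j\log Ip&=I_j\partial_j\log p+O(H)\,I_j|\partial_j\log p|,\label{eq:logI}\\
\partial_j\log\bar w&=R_j\partial_j\log w+O(H)\,\mathcal A|\nabla\log w| .\label{eq:logR}
\end{align}
\end{prop}
\begin{proof}
Each positive function $v$ involved varies by a factor $1+O(H)$ over distances $O(H)$, and $\partial_jv=(1+O(H))\,v\,\partial_j\log v$. So \eqref{eq:logI} follows from \eqref{eq:commute}. At a coarse point $X$, with $y=R\rho$,
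\[
(\bar w-Rw)(X)=R\Big[\Big(\frac\rho{y(X)}-1\Big)\big(w-\mathcal Aw(X)\big)\Big](X)=O(H^2)\,\mathcal A|\nabla w|(X)
\]
by the Poincar\'e inequality. Hence $\partial_j\bar w=R_j\partial_jw+O(H)\mathcal A|\nabla w|$, which gives \eqref{eq:logR}.
\end{proof}

From now on we write $y=R\rho$, $y_*=R\rho_*$ and $w=\rho_*/\rho$, so that $\bar w=y_*/y$.

\begin{prop}[Comparison of divergences]\label{prop:compare}
There is $C_a=C_a(d)$ such that, for smooth $\rho$ and all $z\in\M_H$ with $\slope(z)\le1$,
\[
D\big(\rho I(z/y),\rho\big)\le aD(z,y),\qquad D(y_*,y)\le aD(\rho_*,\rho).
\]
\end{prop}
\begin{proof}
Locally, $\rho I(z/y)=(1+O(H))z$ and $y_*=(1+O(H))\rho_*$. For the kinetic parts, the claims therefore follow from \eqref{eq:D} and \eqref{eq:jensen}, using \eqref{eq:logI} with $p=z/y$ and \eqref{eq:logR}, respectively. For the interaction parts,
\[
\|\rho\,I(z/y-1)\|^2\le\ip{R(\rho^2)}{(z/y-1)^2}\le(1+CH)\|z-y\|^2
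\]
and $\|R(\rho_*-\rho)\|\le\|\rho_*-\rho\|$.
\end{proof}

The next result shows that the coarse correction resets the slope, whatever the constants in the definition of smoothness are. This prevents the constants from growing during the iteration.

\begin{prop}[Stability of the coarse correction]\label{prop:stable}
Let $\rho$ be smooth and let $z$ be a $\delta$-solution for \eqref{eq:W} with $\delta\le c$. Then $\slope(z)\le1$, and \eqref{eq:update} satisfies $\slope(\sqrt{\rho_+})\le1$ and $\kappa\rho_+\le1$.
\end{prop}
\begin{proof}
On either grid,
\[
\phi L\phi=\tfrac12L(\phi^2)+\Gamma(\phi),\qquad\Gamma(\phi)(x)=\frac1{2\eta^2}\sum_{x'\sim x}\big(\phi(x')-\phi(x)\big)^2 .
\]
By \eqref{eq:holder}, $\partial_j\phi$ varies by $O(H^{2/3})\phi$ over distances $O(H)$, and $\partial_j\rho$ varies by $O(H^{2/3})\rho$. Since $\partial_jy=R_j\partial_j\rho$, at nearby points we have
\begin{equation}\label{eq:near}
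\partial_j\sqrt y=\partial_j\phi+O(H^{2/3})\phi,\qquad\partial_j\log y=\partial_j\log\rho+O(H^{2/3}).
\end{equation}
Consequently $R\Gamma(\phi)-\Gamma(\sqrt y)=O(H^{2/3})y$. Moreover, \eqref{eq:commute} gives
\[
RL\rho-Ly=\sum_j\partial_j^*B_j,\qquad B_j=(I_j^*-R_j)\partial_j\rho=O(H^{2/3})y,
\]
and $y^{-1}\partial_j^*B_j=\partial_j^*(B_j/y)+O(H^{2/3})$.

The remaining terms in \eqref{eq:W} are $R(\rho V)/y\in[0,\Lambda]$ and
\[
\kappa\big(R(\rho^2)/y-y\big)+(a^{-1}-1)R(\rho g)/y=O(H),
\]
where we used $|g|\lesssim1$. Thus $W=W_0+\sum_j\partial_j^*b_j$ with $|W_0|\le\Lambda+CH^{2/3}$ and $|b_j|\le CH^{2/3}$. For small $c$, Proposition~\ref{prop:harnack} gives $\slope(z)\le1$ and $\kappa z\le\frac12$.

Finally, \eqref{eq:logI} and \eqref{eq:near} yield $\partial_j\log\rho_+=I_j\partial_j\log z+O(H^{2/3})$. Also $\kappa\rho_+\le(1+CH)/2$. This proves the claims.
\end{proof}

\section{Multilevel Riemannian optimization}\label{sec:method}

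\subsection{Two-level method}

The smoother is a Riemannian gradient step of unit length on the sphere, in the metric $\ip u{(L+\sigma+B)v}$. Here $\sigma=\sigma(d)$ is a sufficiently large constant. The choice $B=0$ gives an $H^1$-metric, and $B=V+\kappa\rho$ gives the energy-adaptive metric of \cite{HP} with a shift. Either may be used.

\medskip
\noindent\textbf{Algorithm 1} (one cycle, with input $\rho_k=\phi^2$).
\begin{enumerate}
\item \textit{Gradient step.} With $G=(L+\sigma+B)^{-1}$ and $g=g(\rho_k)$, compute
\[
\nu=\frac{\ip{G\phi}{g\phi}}{\ip{G\phi}\phi},\qquad\hat\phi=\phi-G\big((g-\nu)\phi\big),\qquad\tilde\rho=\hat\phi^2/\|\hat\phi\|^2 .
\]
\item \textit{Coarse solve.} Form $y=R\tilde\rho$ and the potential \eqref{eq:W} at $\tilde\rho$. Compute a $\delta$-solution $z$.
\item \textit{Correction.} Set $\rho_{k+1}=\tilde\rho\,I(z/y)$.
\end{enumerate}
We allow $\hat\phi$ to be computed with a pointwise relative error of at most $\delta h^2$.

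\subsection{Convergence analysis}

\begin{prop}[Smoothing property]\label{prop:smooth}
Let $\rho=\phi^2\in\M_h$ satisfy $\slope(\phi)\le1$ and $\kappa\rho\le1$, and let $\delta\le c$. Then the gradient step produces a smooth density $\tilde\rho$ with
\[
J(\tilde\rho)+\|g(\tilde\rho)-\lambda_*\|_{\rho_*}^2\lesssim J(\rho)+\delta^2 .
\]
\end{prop}
\begin{proof}
First let $\hat\phi$ be exact. We have $0\le B\le2$ and $(L+\sigma)^{-1}=\int_0^\infty e^{-\sigma t}S_t\,dt$. For large $\sigma$, the maximum principle and \eqref{eq:heat2} therefore give $G\phi\approx\phi$. Since $\ip{G\phi}\phi\le1/\sigma$, the identity
\[
\nu\ip{G\phi}\phi=1+\ip{G\phi}{(V+\kappa\rho-B-\sigma)\phi}
\]
shows that $0\le\nu\lesssim1$. Hence
\[
\hat\phi=G(\vartheta\phi),\qquad\vartheta=\sigma+B+\nu-V-\kappa\rho\approx1 .
\]
It follows that $\hat\phi\approx\phi$ and $|L\hat\phi|\lesssim\phi$. By \eqref{eq:holder}, $\tilde\rho$ is smooth.

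Put $\omega=\rho+\rho_*$ and $\zeta=\sqrt\omega/\phi$. Then $\zeta\ge1$, $\slope(\zeta)\le2$ and $\|\zeta\phi\|^2=2$. Summation by parts in \eqref{eq:res} gives, for every $\psi$,
\begin{equation}\label{eq:dual}
|\ip{(g-\lambda_*)\phi}\psi|\lesssim J(\rho)^{1/2}\big(\|\zeta^{-1}\nabla\psi\|+\|\zeta^{-1}\psi\|\big).
\end{equation}
Taking $\psi=G\phi$ yields $|\nu-\lambda_*|^2\lesssim J(\rho)$.

The increment $\xi=\hat\phi-\phi$ solves $(L+\sigma+B)\xi=-(g-\nu)\phi$. We test this equation with $\zeta^2\xi$. The slope bound for $\zeta$ gives
\[
\ip{\nabla\xi}{\nabla(\zeta^2\xi)}\ge C^{-1}\|\zeta\nabla\xi\|^2-C\|\zeta\xi\|^2
\]
with $C$ independent of $\sigma$. For $\sigma\ge2C$, we conclude from \eqref{eq:dual} that
\[
\|\zeta\nabla\xi\|^2+\|\zeta\xi\|^2\lesssim J(\rho).
\]
As $|\|\hat\phi\|-1|\le\|\xi\|$, the function $\tilde\phi=\sqrt{\tilde\rho}$ also satisfies $\|\zeta(\tilde\phi-\phi)\|^2\lesssim J(\rho)$. Now
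\[
|\nabla\log(\tilde\phi/\phi)|\lesssim(|\nabla\xi|+|\xi|)/\phi,\qquad|\tilde\rho-\rho|\lesssim\phi\,|\tilde\phi-\phi|,
\]
so \eqref{eq:res} gives $J(\tilde\rho)\lesssim J(\rho)$. The bound for the residual follows from
\[
g(\tilde\rho)-\lambda_*=-\vartheta\xi/\hat\phi+(\nu-\lambda_*)+\kappa(\tilde\rho-\rho).
\]

A relative error $\delta h^2$ in $\hat\phi$ changes $\log\tilde\rho$, $\nabla\log\tilde\rho$ and $g(\tilde\rho)$ by $O(\delta)$ pointwise. This preserves smoothness and adds the term $\delta^2$.
\end{proof}

\begin{prop}[Approximation property]\label{prop:approx}
Under the assumptions of Proposition~\ref{prop:stable},
\[
J(\rho_+)\lesssim H\mathcal E+\delta,\qquad\text{where }\ \mathcal E=J(\rho)+\|g(\rho)-\lambda_*\|_{\rho_*}^2 .
\]
\end{prop}
\begin{proof}
We have $\ip g{\rho_+-\rho}=\ip{R(\rho g)/y}{z-y}$. By Propositions~\ref{prop:compare} and~\ref{prop:stable}, the coarse model bounds the change in energy, that is, $f(\rho_+)-f(\rho)\le q(z)$. Furthermore,
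\begin{align*}
q(y_*)&=aD(y_*,y)+\ip g{\rho I\bar w-\rho},\\
f(\rho_*)-f(\rho)&=D(\rho_*,\rho)+\ip g{\rho w-\rho}.
\end{align*}
Apply \eqref{eq:three} with $z'=y_*$. Since $\rho I\bar w$ and $\rho w$ both have mass one, we obtain
\[
D(\rho_+,\rho_*)+aD(y_*,z)\le aD(y_*,y)-D(\rho_*,\rho)+\ip{g-\lambda_*}{\rho(I\bar w-w)}+a\delta .
\]
By Proposition~\ref{prop:compare}, the first two terms on the right sum to at most $(a^2-1)J(\rho)$. Inequality \eqref{eq:poincare}, for $Tv=I(R(\rho v)/y)$ and the weight $\rho_*/w^2$, gives
\[
\|(I\bar w-w)/w\|_{\rho_*}\lesssim H\|\nabla\log w\|_{\rho_*}\lesssim HJ(\rho)^{1/2}.
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:half}
D(\rho_+,\rho_*)+D(y_*,z)\lesssim H\mathcal E+\delta .
\end{equation}

It remains to bound $D(\rho_*,\rho_+)$. Its interaction part equals that of $D(\rho_+,\rho_*)$. For the kinetic part, write $\rho_+/\rho_*=I\big((z/y_*)\bar w\big)/w$ and $\log w=-2e$. By \eqref{eq:logI}, \eqref{eq:logR} and \eqref{eq:jensen},
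\[
\Big\|\partial_j\log\frac{\rho_+}{\rho_*}\Big\|_{\rho_*}\lesssim\Big\|\nabla\log\frac z{y_*}\Big\|_{y_*}+\|(I_jR_j-1)\partial_je\|_{\rho_*}+H\|\nabla e\|_{\rho_*}.
\]
The first term is $O(D(y_*,z)^{1/2})$. The second is $O(H\|\nabla^2e\|_{\rho_*})$ by \eqref{eq:poincare}. Two summations by parts and $\slope(\rho_*)\le1$ give
\[
\|\nabla^2e\|_{\rho_*}^2\le\|Le\|_{\rho_*}^2+C\|\nabla e\|_{\rho_*}\|\nabla^2e\|_{\rho_*}.
\]
Hence $\|\nabla^2e\|_{\rho_*}^2\lesssim\mathcal E$ by \eqref{eq:res}. Together with \eqref{eq:D} and \eqref{eq:half}, this proves the claim.
\end{proof}

We return to general units. Rescaling $x\mapsto Kx$ multiplies energies, $V$ and $\Lambda$ by $K^{-2}$, densities by $K^{-d}$, and $\kappa$ by $K^{d-2}$. In the original units, Algorithm~1 thus uses the shift $\sigma K^2$ and the factor $a=1+C_aHK$. We assume that the parameter $K>0$ satisfies:
\begin{itemize}
\item[\textbf{A1:}] (Resolution) $\Lambda\le cK^2$ and $HK\le c$.
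\item[\textbf{A2:}] (Initial density) $\slope(\sqrt{\rho_0})\le K$ and $\kappa\rho_0\le K^2$.
\item[\textbf{A3:}] (Tolerance) $0\le\delta\le cK^2$.
\end{itemize}
Assumption \textbf{A2} does not say where the mass of $\rho_0$ is located. Under \textbf{A1}, it holds for the constant density, for which \eqref{eq:J} gives $J(\rho_0)=\ip V{\rho_0-\rho_*}\le\Lambda$.

\begin{thm}\label{thm:main}
There are positive constants $\sigma,C_a,c,C$, depending only on $d$, such that under \textup{\textbf{A1}--\textbf{A3}} the iterates of Algorithm~1 satisfy
\[
J(\rho_{k+1})\le CHK\,J(\rho_k)+C\delta\qquad\text{for all }k\ge0 .
\]
In particular, let $H^2\Lambda\le c^3$, $K=\sqrt{\Lambda/c}$ and $\delta=0$, and let $\rho_0$ be constant. Then
\[
f(\rho_k)-f(\rho_*)\le\big(Cc^{-1/2}H\sqrt\Lambda\big)^k\Lambda .
\]
\end{thm}
\begin{proof}
Scale to $K=1$, so that \eqref{eq:units} holds. Suppose that $\rho_k$ satisfies \textbf{A2}. Then $\tilde\rho$ is smooth by Proposition~\ref{prop:smooth}, and $\rho_{k+1}$ satisfies \textbf{A2} by Proposition~\ref{prop:stable}. Propositions~\ref{prop:approx} and~\ref{prop:smooth} give $J(\rho_{k+1})\lesssim H(J(\rho_k)+\delta^2)+\delta$. The theorem follows by induction and \eqref{eq:J}.
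\end{proof}

Decreasing $c$ does not affect $C$, so we may assume $CHK\le\frac12$.

\begin{rem}[Error in the wave function]
Let $\gamma$ be the lowest spectral gap of $L+V+\kappa\rho_*$. Then
\[
f(\rho)-f(\rho_*)\ge\gamma\big(1-\ip\phi{\phi_*}^2\big)\ge\tfrac\gamma2\|\phi-\phi_*\|^2 .
\]
Approximating $\phi_*$ itself therefore requires only $O(\log(2+\Lambda/\gamma))$ additional cycles.
\end{rem}

\section{Applications}\label{sec:appl}

We count arithmetic operations on real numbers. We use the following result of Spielman and Teng \cite{ST}. A symmetric, diagonally dominant $n\times n$ system with positive diagonal and $m$ nonzero entries can be solved to relative error $\epsilon$ in the energy norm in $m\log^{O(1)}n\,\log(1/\epsilon)$ expected operations.

\subsection{General discretizations}

The next theorem applies to the coarse model. After a diagonal rescaling, it also applies to mass-lumped finite elements with nonpositive off-diagonal stiffness entries, including Dirichlet boundary conditions. Here $|\cdot|$ is the Euclidean norm, and products of vectors are taken componentwise.

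\begin{thm}\label{thm:general}
Let $A\in\mathbb R^{n\times n}$ be symmetric, with nonpositive off-diagonal entries and at most $m\ge n$ nonzeros. Let $\kappa\in\mathbb R^n_{\ge0}$, $\Theta=\|A\|_\infty+\max_i\kappa_i>0$ and $0<\epsilon<\frac12$. In $m\log^{O(1)}(n/\epsilon)$ expected operations, one can compute $\mu\in\mathbb R$ and $u>0$ with $|u|=1$ such that $s=Au+\kappa u^3-\mu u$ satisfies
\[
0\le\max s\le2\min s,\qquad s^\top u\le\epsilon\Theta .
\]
The vector $u$ minimizes $u^\top Au+\frac12\sum_i\kappa_iu_i^4$ on the unit sphere up to the error $\epsilon\Theta$.
\end{thm}
\begin{proof}
The last claim follows from convexity in $u^2$, as in \eqref{eq:three}. Scale to $\Theta=1$, and put $\tau=\epsilon/(2n)$ and $k=\kappa+\tau/10$. For $\mu\in[-2,3]$, define
\[
F_\mu(u)=(A-\mu)u+ku^3-\tau .
\]

\textit{Comparison.} If $u,v>0$ and $F_\mu(u)\le0\le F_\mu(v)$, then $u\le v$. Otherwise $t=\max(u/v)>1$, and at a maximizing index
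\[
0\ge F_\mu(u)_i-tF_\mu(v)_i\ge k_i(t^3-t)v_i^3+(t-1)\tau>0 .
\]
The constants $\tau/6$ and $10/\tau$ are a subsolution and a supersolution. Hence $F_\mu$ has a unique positive zero $u_\mu$, which lies between them. For $t\ge1$ and $\theta\ge0$, we have $F_{\mu+\theta}(tu_\mu)\ge(t-1)\tau-10\,\theta t/\tau$. Therefore
\begin{equation}\label{eq:mu}
u_\mu\le u_{\mu+\theta}\le(1+20\,\theta/\tau^2)u_\mu\qquad\text{for }0\le\theta\le\tau^2/20 .
\end{equation}
Testing the equation with $u_\mu$ gives $|u_{-2}|\le\frac12$ and $|u_3|^2\ge2/\max k>1$.

\textit{Newton's method.} Let $\beta$ be a small constant multiple of $\tau$. We start from $u=10/\tau$ and maintain $u>0$ and $F_\mu(u)\ge0$. The Jacobian $Y=A-\mu+3\diag(ku^2)$ satisfies $Yu=F_\mu(u)+\tau+2ku^3\ge\tau$. So $\diag(u)Y\diag(u)$ is strictly diagonally dominant, and $Y^{-1}\ge0$. Compute $u'$ with
\begin{equation}\label{eq:newton}
2ku^3+\tau\le Yu'\le2ku^3+(1+\beta/8)\tau .
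\end{equation}
Then $u'>0$, and $F_\mu(u')\ge0$ by convexity of the cube. With $t=\min(u_\mu/u)\in(0,1]$,
\[
Yu_\mu=\tau+k(3u^2u_\mu-u_\mu^3)\ge\frac{3t-t^3}2\,(2ku^3+\tau).
\]
The new ratio thus satisfies $t'\ge(3t-t^3)/(2+\beta/4)$. If $t\le1-\beta$, this gives $t'\ge t(1+(1-t)/4)$, so $t/(1-t)$ grows at least by the factor $5/4$. By monotonicity of the bound, the inequality $t\ge1-\beta$ persists once it holds. Initially $t\ge\tau^2/60$. After $O(\log(1/\tau))$ steps we therefore have $u_\mu\le u\le u_\mu/(1-\beta)$.

All iterates lie between $\tau/6$ and $600/\tau^3$, so the matrices and their inverses have norm $\tau^{-O(1)}$. Hence \eqref{eq:newton} is obtained from one solve by \cite{ST} with accuracy $\tau^{O(1)}$, aimed at the midpoint of the two bounds.

\textit{Bisection.} Bisect in $\mu$, keeping the computed norms at the endpoints on opposite sides of one. After $O(\log(1/\tau))$ steps the interval is shorter than $\beta\tau^2$. By \eqref{eq:mu}, $|u_\mu|=1+O(\beta)$ at its endpoints. The normalized iterate is then $u=(1+O(\beta))u_\mu$ componentwise. Consequently $s=\tau-\tau u^3/10+O(\beta)\in[0.8\tau,1.1\tau]$, which proves the theorem.
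\end{proof}

\subsection{Linear complexity on resolved grids}

\begin{thm}\label{thm:linear}
There is $C_1=C_1(d)$ such that the following holds. Let $\ell/h$ be a power of two, let $0<\varepsilon<\frac12$, and suppose that
\[
h^2\Lambda\le C_1^{-1}\log^{-C_1}(N/\varepsilon).
\]
Then Algorithm~1, with suitable $H$, $K$ and $\delta$, computes a density with $f(\rho)-f(\rho_*)\le\varepsilon\Lambda$ in
\[
O\big(N(\log(1/\varepsilon)+\log\log N)\big)
\]
expected operations. The implied constant depends only on $d$.
\end{thm}
\begin{proof}
Let $Q$ be the least power of two above $C_2\log^{C_2}(N/\varepsilon)$, with $C_2=C_2(d)$ large. Choose
\[
H=Qh,\qquad K=(Q^2h)^{-1},\qquad\delta=\varepsilon\Lambda/(4C),\qquad B=0,
\]
where $C\ge1$ is the constant of Theorem~\ref{thm:main}. Start from the constant density. For large $C_1$, Assumptions \textbf{A1}--\textbf{A3} hold. Since $\Lambda\ge\ell^{-2}$, we also have $H\le\ell$, so $\ell/H$ is an integer. Theorem~\ref{thm:main} gives $J(\rho_k)\le(C/Q)^k\Lambda+\varepsilon\Lambda/2$. Thus $O(1+\log(1/\varepsilon)/\log Q)$ cycles suffice. It remains to show that one cycle costs $O(N\log Q)$.

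Scale to $K=1$. The transfers cost $O(N)$. The proof of Proposition~\ref{prop:stable} shows that $|W|\lesssim H^{-1/3}$, so the coefficients of the coarse problem and $1/\delta$ are bounded by $(N/\varepsilon)^{O(1)}$. Theorem~\ref{thm:general} yields a $\delta$-solution in $NQ^{-d}\log^{O(1)}(N/\varepsilon)=O(N)$ expected operations.

The gradient step is
\[
\hat\phi=G\big((\sigma-V-\kappa\rho)\phi\big)+\nu G\phi,
\]
with $\nu$ determined by $\ip{\hat\phi}\phi=1$. It therefore suffices to compute two functions $v=Gb$, with $v\approx b\approx\phi$, up to a pointwise relative error that is a small multiple of $\delta h^2$.

Cover the grid by cubes of half-side $r$. For each of them, solve $(L+\sigma)v'=b$ with zero boundary values on the concentric cube of half-side $2r$. For $x$ in the inner cube, the boundary values of $v-v'$ are $O(e^{3dr})v(x)$. Put $p=3d+1$, and take $\sigma\ge2p^2$ and $ph\le1$. In centered coordinates, $\sum_j\cosh(px_j)/\cosh(2pr)$ is a supersolution for $L+\sigma$ and is at least one on the boundary. The maximum principle gives $|v-v'|\lesssim e^{-r}v$ on the inner cube.

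So $r=O(\log(N/\varepsilon))$ suffices, and each cube has $O(Q^3)$ points per side. Fast sine transforms solve all these problems in $O(N\log Q)$ operations. If the cubes are larger than the domain, one global fast Fourier solve meets the same bound.
\end{proof}

\subsection{A double well with linear prolongation}

With the transfer operators of Versions~III--V and the projective retraction, as used for the Gross--Pitaevskii problem in \cite{EPPSV}, a coarse correction satisfies
\begin{equation}\label{eq:lin1}
\phi_{k+1}\in\operatorname{span}\{\phi_k\}+\operatorname{range}I .
\end{equation}
This holds for every coarse model, number of levels and line search. For $\kappa=0$ and $A=L+V$, a gradient step of bounded step size in a uniformly positive metric satisfies
\begin{equation}\label{eq:lin2}
\|\phi_{k+1}-\phi_k\|\le C_3\big\|A\phi_k-\ip{\phi_k}{A\phi_k}\phi_k\big\| .
\end{equation}

\begin{prop}[Exponential lower bound]\label{prop:lower}
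Let $d=1$ and $\kappa=0$. Fix $h$, $H\ge2h$, $C_3$ and $0<V_0\le h^{-2}$. For $\ell\in2H\mathbb N$, let $V(0)=V(\ell/2)=0$ and $V=V_0$ elsewhere. Then $\gamma$ is exponentially small in $\ell$. For large $\ell$ there is a unit vector $\phi_0>0$ with $\slope(\phi_0)\lesssim\sqrt{V_0}$ and the following property. Every sequence of unit vectors that starts at $\phi_0$, has nonincreasing energy, and satisfies \eqref{eq:lin1} or \eqref{eq:lin2} at each step needs at least $c_3\gamma^{-1/2}$ steps to halve the energy error. Here $c_3>0$ does not depend on $\ell$.
\end{prop}
\begin{proof}
For $|x|\le\ell/2$, consider the unit vectors
\[
\phi_*\propto\cosh\big(\alpha(\ell/4-|x|)\big),\qquad\psi\propto\sinh\big(\alpha'(\ell/4-|x|)\big).
\]
They are eigenvectors of $A$ if
\[
2\sinh(\alpha h)\tanh(\alpha\ell/4)=V_0h^2=2\sinh(\alpha'h)\coth(\alpha'\ell/4).
\]
The eigenvalues are $V_0-2(\cosh(\alpha h)-1)/h^2$ and the same expression with $\alpha'$. As $\ell\to\infty$, both $\alpha$ and $\alpha'$ converge exponentially fast to the root $\alpha_\infty\in(0,\sqrt{V_0})$ of $2\sinh(\alpha_\infty h)=V_0h^2$. All other eigenvalues are at least $V_0$, since $A$ is a rank-two perturbation of $L+V_0$. This proves the claim on $\gamma$.

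The formulas also give $|\psi|\le(1+o(1))\phi_*$ and $|\nabla\psi|+|\nabla\phi_*|\lesssim\sqrt{V_0}\,\phi_*$. So $\phi_0=(2\phi_*+\psi)/\sqrt5$ is positive and has the stated slope. Its energy error is $\gamma/5$.

In the rest of the proof, constants may depend on everything except $\ell$. Write $v^\perp$ for the component of $v$ orthogonal to $\phi_*$ and $\psi$. For $v\in\operatorname{range}I$, the function $Lv$ vanishes at $h$ and $\ell/2+h$. At these two points, the values of $L\phi_*$ and $L\psi$ converge to nonzero multiples of $(1,1)$ and $(1,-1)$. Hence $\|v\|\lesssim\|v^\perp\|$ on $\operatorname{range}I$.

As the energy does not increase, $\|\phi_k^\perp\|$ and the residual in \eqref{eq:lin2} are $O(\sqrt\gamma)$. If $\phi_{k+1}=t\phi_k+v$ with $v\in\operatorname{range}I$, then $\|v\|\lesssim(1+|t|)\sqrt\gamma$. Thus $|t|=1+O(\sqrt\gamma)$ and $\|v\|\lesssim\sqrt\gamma$. Either type of step therefore changes $|\ip{\phi_k}\psi|$ by $O(\sqrt\gamma)$. To halve the error, this quantity has to drop from $5^{-1/2}$ to at most $10^{-1/2}$.
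\end{proof}

\subsection{Discussion}

\textit{Choice of transfer.} If $H^2V_0$ is small, Theorem~\ref{thm:main} applies to the example above, with the same grids and the same initial state. Algorithm~1 then halves $J$ in every cycle, for all large $\ell$. The choice of transfer operators thus separates a bounded number of steps from an exponential one. In particular, a two-level method need not inherit the rate of its smoother.

\textit{Scope.} Theorems~\ref{thm:main} and~\ref{thm:linear} are proved for periodic finite differences, and their constants have not been optimized. For Dirichlet conditions, unstructured meshes or unresolved potentials, we obtain only the nearly linear bound of Theorem~\ref{thm:general}. Consistent mass matrices, as used in the experiments of \cite{EPPSV}, are not covered.

\section{Conclusion}\label{sec:concl}

In density variables, the Riemannian coarse model of the Gross--Pitaevskii energy is again a Gross--Pitaevskii energy, and the Fisher--Rao prolongation is multiplicative. The resulting method contracts at a rate determined by the ratio of the coarse mesh width to the wavelength. On resolved grids it needs linear work per digit, however small the spectral gap is.

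It remains open whether a fully recursive geometric cycle can replace the algebraic coarse solver. Our proofs also rest on positivity of the ground state, so rotating condensates and Kohn--Sham systems require a different idea.

\end{document}
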